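# No-Forgetting Guarantees for Continual Learning with a Single Projection: When A-GEM Implies Orthogonal Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Gradient Descent (OGD) protects $m$ memorised samples by removing $m$ directions from every gradient. A-GEM removes at most one. It is known that OGD satisfies the A-GEM constraint in the Neural Tangent Kernel (NTK) regime, and we study the converse. We prove that, starting from an interpolated memory, A-GEM with exact gradients and learning rate $\eta$ stays within $O(\eta)$ of OGD. Its forgetting is $O(\eta^2)$, which is optimal and improves on the $O(\eta)$ given by existing analyses. The result extends to smooth networks of any width. We then show that it breaks down if a single random sample is left out of each reference gradient, and that gradient noise restores it. With one reference sample per step, we identify the limiting dynamics, an implicit asymmetric $\ell_1$ replay, and the exact threshold between retention and forgetting.

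## 1 Introduction

A continual learner trains on one task after another and has to avoid Catastrophic Forgetting of the earlier ones. Projection methods do so by editing each gradient. OGD (Farajtabar et al., 2020) makes the update orthogonal to the Jacobian of every memorised sample. A-GEM (Chaudhry et al., 2019) only prevents the average memory loss from increasing to first order, which is one linear inequality.

Bennani et al. (2020) showed that, in the NTK regime, OGD is a recursive kernel regression that never forgets its memory. Their Proposition 1 deduces that OGD implies A-GEM without backward transfer. They also observed that A-GEM often does better than OGD and their variant OGD+, although it protects a much smaller space. They suggested that its higher update rate is the reason.

This raises the converse question: **does A-GEM imply OGD?** A dimension count suggests that it does not, since $m-1$ directions are unprotected at each step. We show that it does, and that the real obstacle is the sampling of the reference batch.

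We make four contributions.

1. In the NTK regime, A-GEM computes the recursive kernel regression of OGD up to an error $O(\eta)$, however long each task is trained (Sec. 4, Thm. 1).
2. We prove a forgetting bound for arbitrary gradient sequences and for every projection rule between A-GEM and OGD. Its two main terms are sharp (Sec. 5, Thm. 2, Prop. 1).
3. Outside the NTK regime, all these rules converge to OGD with continuously updated Jacobians (Sec. 5, Thm. 3).
4. For sampled reference batches, we show that retention is governed by the gradient noise. We find the limit and the exact threshold for batches of size one, and two-sided conditions for every batch size (Sec. 6, Thms. 4 and 5).

The table gives the peak memory loss over $S/\eta$ steps, for fixed $S$ and $\eta\to0$.

| Reference batch | Exact task gradient | Stochastic task gradient |
|---|---|---|
| Whole memory | $O(\eta^2)$, sharp | $O(\eta)$, sharp |
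| $k<m$ random samples | does not vanish if the tasks interfere | $O(\eta^2\log^2(1/\eta))$ or non-vanishing, depending on the noise |

## 2 Related works

GEM (Lopez-Paz and Ranzato, 2017) imposes one inequality per past task, and A-GEM averages them. On the OGD side, Bennani et al. (2020) build on the NTK of Jacot et al. (2018), and Peng et al. (2023) relate OGD to an ideal learner that never forgets.

The closest comparison of the two families is by Doan et al. (2021). They compute the forgetting of a variant of GEM using one fixed projection matrix per task, which gives an expression independent of $\eta$. They connect it to OGD when one sample is stored per task, and point out that tasks with zero residual may be left unprotected. We show that these tasks are protected once the motion of the reference gradient is taken into account.

Existing bounds that follow the iterates rest on the descent lemma. Han et al. (2023) and Zheng et al. (2026) control the old loss by accumulated gradient inner products and squared learning rates. In bilevel optimisation, Gong et al. (2021), Hsieh et al. (2024) and Cao et al. (2025) combine a projection of A-GEM type with a restoring term. Setting this term to zero in Lemma 5.1 of Cao et al. gives full-batch A-GEM and, after summation, a memory loss of $O(\eta)$. This is the best earlier bound we know of, and it needs no rank assumption. With an invertible Gram matrix we obtain $O(\eta^2)$ and identify the whole trajectory. We know of no earlier retention threshold for sampled reference batches.

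Several of our tools are classical. Moving comparators and their path length come from Zinkevich (2003). A norm that grows until a normalised update becomes stable also appears in WNGrad (Wu et al., 2018). Sec. 6 uses the drift method of Hajek (1982) and the link between stochastic approximation and differential inclusions (Benaïm et al., 2005). Our threshold has the form of the multiplier condition for exact penalties (Han and Mangasarian, 1979), although A-GEM contains no penalty.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x_\pm=\max(\pm x,0)$. Tasks are indexed by $\tau$, iterations by $t$ and continuous time by $s$. Constants $C,c>0$ may depend on the problem and change from line to line, but never depend on $\eta$. Statements that involve them hold for all sufficiently small $\eta$.

### 3.1 Continual Learning with a memory

A model $f_w$, $w\in\mathbb R^p$, is trained on a task with loss $\mathcal L$. A memory holds samples $(x_i,y_i)_{i\le m}$ from earlier tasks. Its residual is
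$$r(w)=(f_w(x_i)-y_i)_{i\le m},$$
and we measure forgetting by the memory loss $\|r(w)\|^2$.

Let $J(w)$ be the Jacobian of $r$, with rows $\phi_i(w)^\top$, and let $K=JJ^\top$ be the NTK Gram matrix of the memory. Let $P$ and $\Pi=I-P$ be the orthogonal projections on $\operatorname{range}J^\top$ and $\ker J$.

The proposed step is $b_t=b(w_t,\xi_t)$, where the $\xi_t$ are i.i.d. and $\bar b(w):=\mathbb E\,b(w,\xi)=-\nabla\mathcal L(w)$. Gradients are *exact* if $b=\bar b$. Every algorithm below has the form $w_{t+1}=w_t+\eta d_t$. We abbreviate $r_t=r(w_t)$, $J_t=J(w_t)$, and so on.

### 3.2 OGD, A-GEM and the rules between them

OGD takes $d_t=\Pi_tb_t$. When $K$ is invertible, the component that it removes on average is
$$P\bar b=J^\top\mu,\qquad \mu=K^{-1}J\bar b .$$
We call $\mu(w)\in\mathbb R^m$ the *OGD multipliers*.

A-GEM computes the reference gradient $a_t=J_t^\top r_t$ and takes
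$$d_t=b_t-\frac{\langle b_t,a_t\rangle_+}{\|a_t\|^2}\,a_t\qquad(d_t=b_t\text{ if }a_t=0).\tag{1}$$

A rule is *admissible* if $d_t$ is the Euclidean projection of $b_t$ on a closed convex cone $\mathcal C_t$, determined by the past, such that
$$\ker J_t\ \subseteq\ \mathcal C_t\ \subseteq\ \{d:\langle r_t,J_td\rangle\le0\}.$$
The smallest cone gives OGD and the largest gives A-GEM. GEM lies between them.

### 3.3 The NTK regime and smooth networks

In the NTK regime the model is affine in $w$, with a fixed feature map $\phi$ and kernel $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$. The Jacobian is then constant. For general networks we use the following hypotheses.

**Assumption 1.** $J$ is locally Lipschitz. The map $b(\cdot,\xi)$ is locally bounded and locally Lipschitz, uniformly in $\xi$.

**Assumption 2.** $r(w_0)=0$, and the *OGD flow*
$$\dot u=\Pi(u)\bar b(u),\qquad u(0)=w_0,$$
exists on $[0,S]$ with $K(u(s))$ invertible.

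Since $J\Pi=0$, this flow has $r(u(s))=0$ for all $s$. It is the idealisation of OGD+ in which the stored Jacobians are updated continuously.

## 4 Convergence - A-GEM recovers the kernel regression of OGD

Consider tasks $(X_\tau,y_\tau)$, $\tau\le T$, in the NTK regime, and fix $\lambda\ge0$. Task $\tau$ starts from $\hat w_{\tau-1}$ and ends at $\hat w_\tau$, after $t_\tau$ steps with exact gradients of
$$\mathcal L^\tau(w)=\tfrac12\|f_w(X_\tau)-y_\tau\|^2+\tfrac\lambda2\|w-\hat w_{\tau-1}\|^2 .$$
A prescribed subset of its inputs then joins the memory, with the outputs of $f_{\hat w_\tau}$ as targets. If $\lambda=0$, the true labels may be stored instead.

Let $w^\star_\tau$ be the weights of OGD trained to convergence, with the same initialisation and memory inputs. Bennani et al. (2020, Thm. 1) describe the corresponding models:
$$f^\star_\tau(x)=f^\star_{\tau-1}(x)+\kappa_\tau(x,X_\tau)\big(\kappa_\tau(X_\tau,X_\tau)+\lambda I\big)^{-1}\big(y_\tau-f^\star_{\tau-1}(X_\tau)\big).$$
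Here $\kappa_\tau(x,x')=\phi(x)^\top\Pi\,\phi(x')$, with $\Pi$ the projection in force during task $\tau$.

**Theorem 1 (A-GEM implies OGD in the NTK regime).** *Suppose that the Gram matrix of all the samples is invertible. There are $C,c>0$, independent of $t_1,\dots,t_T$, such that every admissible rule satisfies*
$$\max_{\tau\le T}\|\hat w_\tau-w^\star_\tau\|\le C\Big(\eta+\sum_{\tau=1}^Te^{-c\eta t_\tau}\Big).$$
*The same bound holds for the norm of the memory residual at every iteration.*

The sum is the usual optimisation error. Since the theorem compares weights, A-GEM and OGD also agree on unseen inputs. With $\lambda=0$ and a complete memory, A-GEM ends within $O(\eta)$ of the joint interpolant closest to the initialisation, without ever taking a descent step on an old task.

**Remark 1.** The intuition is as follows. If $r_t$ is a positive multiple of $\mu$, then $a_t$ is parallel to $P\bar b$, and removing this one direction removes everything that OGD removes. Moreover, (1) depends only on the direction of $r_t$. A residual of size $O(\eta)$ can therefore turn towards $\mu$ much faster than $\mu$ changes.

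## 5 A-GEM : no forgetting with one constraint

This section quantifies Remark 1 and then uses it outside the NTK regime.

### 5.1 A forgetting bound for arbitrary gradients

For $\nu_0,\dots,\nu_{n-1}\in\mathbb R^m$, define the path length
$$V(\nu)=\|\nu_0\|+\sum_{t=1}^{n-1}\|\nu_t-\nu_{t-1}\|+\|\nu_{n-1}\|.$$

**Theorem 2 (Forgetting and the path length of the multipliers).** *Run an admissible rule on any sequence $(b_t)$. Suppose that $\|K(w_t)\|\le\Lambda$ and that $J$ is $\ell$-Lipschitz on each segment $[w_t,w_{t+1}]$. Then, for every sequence $\nu$,*
$$\|r_n\|\le\|r_0\|+\eta\Lambda V(\nu)+\eta\Big(\Lambda\sum_{t<n}\|P_tb_t-J_t^\top\nu_t\|^2\Big)^{1/2}+\frac{\ell\eta^2}{2}\sum_{t<n}\|d_t\|^2 .$$

No invertibility is required, and neither $m$ nor $p$ appears. For $\nu_t=\mu(w_t)$ and $n=S/\eta$, the last three terms have the following meaning.

- The **path length term** is the price of following the OGD multipliers. It is $O(\eta)$.
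- The **noise term** is zero for exact gradients and $O(\sqrt\eta)$ otherwise.
- The **curvature term** is zero in the NTK regime and $O(\eta)$ otherwise.

The choice $\nu=0$ recovers the descent-lemma bound $\|r_n\|^2=O(\eta)$.

**Proposition 1 (Sharpness).** *Run A-GEM with $p=m=2$, $r(w)=w$, $w_0=0$ and $b_t\in\{e_1,e_2\}$, so that $\Lambda=1$ and $\ell=0$.*

*(a) There are sequences with $V(b)$ arbitrarily large and $\|r_n\|\ge\eta V(b)/6$.*

*(b) If the $b_t$ are i.i.d. and uniform, then $\mathbb E\|r_n\|^2=\eta^2(n+1)/2$ for $n\ge1$.*

In (b), the noise term for $\nu_t=(\frac12,\frac12)$ is $\eta\sqrt{n/2}$, so even its constant is optimal.

### 5.2 Beyond the NTK regime

**Theorem 3 (All admissible rules follow the OGD flow).** *Under Assumptions 1 and 2, every admissible rule satisfies the following, simultaneously for all $t\le S/\eta$.*

*(i) With exact gradients, $\|w_t-u(\eta t)\|\le C\eta$ and $\|r_t\|^2\le C\eta^2$.*

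*(ii) With stochastic gradients, with probability at least $1-\eta$, we have $\|w_t-u(\eta t)\|\le C\sqrt{\eta\log(1/\eta)}$ and $\|r_t\|^2\le C\eta$.*

Both forgetting rates are optimal for A-GEM. For (i), the first step is not projected, so $r_1=\eta J\bar b(w_0)+O(\eta^2)$. For (ii), use Proposition 1(b).

Bennani et al. distinguish projection methods by the span and the update rate of the protected space. Theorem 3 shows that the span has no effect on the limit, once the space is updated at every step from the whole memory.

## 6 The impact of the reference batch on A-GEM

In practice the reference gradient is computed on a random part of the memory. Let $B_t$ be i.i.d. uniform subsets of $\{1,\dots,m\}$ of size $k$, independent of the $\xi_t$. Write $r_B$ for $r$ with its coordinates outside $B$ set to zero. *Sampled A-GEM* is (1) with $a_t=J_t^\top(r_t)_{B_t}$. It need not be admissible when $k<m$.

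We say that it *retains* the memory if $\max_{t\le S/\eta}\|r_t\|\to0$ in probability as $\eta\to0$. It *forgets* if this maximum exceeds some fixed $\varepsilon>0$ with probability tending to one.

### 6.1 One reference sample : an implicit $\ell_1$ replay

Define
$$c_i^\pm(w)=\frac{\mathbb E\langle b(w,\xi),\phi_i(w)\rangle_\pm}{m\|\phi_i(w)\|^2},\qquad \Omega(w;r)=\sum_{i=1}^m\Big(c_i^+(w)(r_i)_++c_i^-(w)(r_i)_-\Big).$$
Let $\partial\Omega$ denote the subdifferential with respect to $r$.

**Theorem 4 (Limit of sampled A-GEM).** *Let $k=1$ and let Assumption 1 hold. Let $v$ be an absolutely continuous solution on $[0,S]$ of*
$$\dot v\in-\nabla\mathcal L(v)-J(v)^\top\partial\Omega\big(v;r(v)\big),\qquad v(0)=w_0,\tag{2}$$
*along which no $\phi_i$ vanishes. Then, for all small $\varepsilon>0$,*
$$\mathbb P\Big(\max_{t\le S/\eta}\|w_t-v(\eta t)\|>\varepsilon\Big)\le\frac{C\eta}{\varepsilon^2}.$$
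*In particular, there is at most one such solution.*

Local solutions exist wherever the $\phi_i$ are nonzero, because the right side of (2) is upper semicontinuous with nonempty compact convex values (Filippov, 1988, §7).

Thus sampled A-GEM behaves like replay with an asymmetric absolute loss, although its reference gradient comes from the square loss. The weights $c_i^\pm$ are set by the distribution of the new task's gradients.

### 6.2 The retention threshold

For any $k$, define
$$\Gamma_B(w,r)=\frac{\mathbb E_\xi\langle b(w,\xi),J^\top r_B\rangle_+}{\|J^\top r_B\|^2}\,r_B\qquad(\Gamma_B=0\text{ if }r_B=0),$$
$$\Omega_-(w;\theta)=\mathbb E_B\langle\theta,\Gamma_B(w,\theta)\rangle,\qquad \Omega_+(w;\theta)=\mathbb E_B\sup_{r\in\mathbb R^m}\langle\theta,\Gamma_B(w,r)\rangle .$$

**Theorem 5 (Retention and forgetting).** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $\langle\mu(u(s)),\theta\rangle<\Omega_-(u(s);\theta)$ for all $s\in[0,S]$ and $\theta\ne0$. Then, with probability at least $1-C\eta$, for all $t\le S/\eta$,*
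$$\|r_t\|\le C\eta\log(1/\eta),\qquad\|w_t-u(\eta t)\|\le C\sqrt{\eta\log(1/\eta)} .$$

*(ii) If $\langle\mu(u(s)),\theta\rangle>\Omega_+(u(s);\theta)$ for some $s\in[0,S]$ and some $\theta$, then sampled A-GEM forgets.*

The next three corollaries hold under the same assumptions.

**Corollary 1 (Exact threshold).** *For $k=1$, sampled A-GEM retains the memory if and only if*
$$-c_i^-(u(s))\le\mu_i(u(s))\le c_i^+(u(s))\qquad\text{for all }i\text{ and all }s\in[0,S].\tag{3}$$
*In that case it converges to the OGD flow. Otherwise it forgets.*

In the NTK regime, (3) can be read from the kernel. Suppose that the square loss is trained on one uniformly drawn sample $x'_j$ of task $\tau$ at a time, and let $\tilde y=y_\tau-f_w(X_\tau)$. Then
$$\mu=\frac1{n_\tau}K^{-1}\kappa(X_{\rm mem},X_\tau)\,\tilde y,\qquad c_i^\pm=\frac{1}{m\,n_\tau}\sum_{j}\frac{\big(\kappa(x_i,x'_j)\,\tilde y_j\big)_\pm}{\kappa(x_i,x_i)}.$$

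**Corollary 2 (Noise is necessary, and enough noise is sufficient).** *Let $1\le k<m$.*

*(a) With exact gradients, sampled A-GEM forgets unless $\mu(u(s))=0$ for all $s$.*

*(b) Add to each $b_t$, before the projection, an independent vector uniform on the sphere of radius $\sigma$. For every sufficiently large fixed $\sigma$, the conclusion of Theorem 5(i) holds.*

Part (a) includes $k=m-1$. Leaving out one random sample per step raises the forgetting from $O(\eta^2)$ to a level that does not vanish with $\eta$.

**Corollary 3 (Critical batch size).** *Let $q=k/m$ and*
$$D_q(\mu)=\Big(\frac{\|\mu\|_\infty^2}{q^2}+\frac{\|\mu\|^2}{q}\Big)^{1/2}.$$
*Let $c_{\min}(w)$ and $c_{\max}(w)$ be the infimum and supremum of $\|\Gamma_B(w,r)\|$ over $|B|=k$ and $r_B\neq0$. Sampled A-GEM retains the memory if $D_q(\mu)<c_{\min}$ along the OGD flow. It forgets if $D_q(\mu)>\sqrt2\,c_{\max}$ at some point of the flow.*

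**An explicit case.** Take $k=1$, $p=m\ge2$, $r(w)=w$ and $w_0=0$. The new task has one input, with feature $\phi=(1,\dots,1)/\sqrt m$. Its label $y$ is $+1$ with probability $\pi\ge\frac12$ and $-1$ otherwise, and $b=(y-\langle\phi,w\rangle)\phi$.

At $w=z\phi$ with $0\le z\le1$, we have $\bar b=(2\pi-1-z)\phi$ and $c^+=\pi(1-z)\phi/m$. Substitution shows that (2) is solved by
$$v(s)=\Big(\frac{m(2\pi-1)-\pi}{m-\pi}\Big)_+\big(1-e^{-(1-\pi/m)s}\big)\,\phi .$$
The memory is therefore retained exactly when $\pi\le m/(2m-1)$. For clean labels ($\pi=1$), the limit eventually forgets as much as unprojected gradient descent.

## 7 Conclusion

With the whole memory in its reference gradient, A-GEM reproduces OGD as the learning rate vanishes, both in the NTK regime and for smooth networks. With a sampled reference batch, the implication depends on whether the gradient noise is large enough compared with the OGD multipliers.

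Our results concern the square loss on the memory, and the comparison with OGD requires the stored targets to be fitted. The constants in the limit theorems depend on the conditioning of $K$, and we report no experiments. The cross-entropy loss and the exact threshold for $1<k<m$ remain open.

## Appendix A. Proofs overview

Theorem 1 follows from an energy estimate on the difference between the A-GEM and OGD iterates (App. B). Theorem 2 follows by measuring the distance from $r_t$ to the moving point $\eta\Lambda\nu_t$. A tracking lemma then turns any bound on $r_t$ into closeness to the OGD flow (App. C). Theorem 4 uses a one-sided Lipschitz estimate, and Theorem 5 uses two drift arguments (App. D).

We use the following facts throughout. If $d$ is the projection of $b$ on a closed convex cone, then $b-d$ lies in the polar cone and is orthogonal to $d$. If the cone contains $\ker J$, its polar lies in $\operatorname{range}J^\top$. Hence all admissible rules, and also sampled A-GEM, satisfy
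$$\langle b_t-d_t,d_t\rangle=0,\qquad\Pi_td_t=\Pi_tb_t,\qquad\|d_t\|\le\|b_t\|.\tag{4}$$
Admissible rules also satisfy
$$\langle r_t,J_td_t\rangle\le0.\tag{5}$$
We write $\mathbb E_t$ for the expectation conditional on everything before step $t$.

## Appendix B. Missing proofs of section 4 - Convergence

### B.1 One task

**Lemma 1.** *Let $J$ be constant, with $K$ invertible and $\Lambda=\|K\|$. Let $\mathcal L$ be a quadratic that is bounded below, with Hessian $A$ and $\Pi A\Pi\ne0$. Let $\beta=\|A\|$, let $\alpha$ be the smallest nonzero eigenvalue of $\Pi A\Pi$, and let $\eta\le1/\beta$. Let $w_t$ and $u_t$ be the iterates of an admissible rule and of OGD, with exact gradients and $u_0=w_0$. Then $u_t$ has a limit $u_\infty$, and for all $t$,*
$$\|u_t-u_\infty\|\le\frac{e^{-\alpha\eta t}}{\alpha}\|\bar b(w_0)\|,\qquad\|r_t\|+\|w_t-u_t\|\le C\big(\|r_0\|+\eta\|\bar b(w_0)\|\big),$$
*where $C$ depends only on $J$ and $A$.*

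**Proof.** *The OGD iterates.* Let $E=\operatorname{range}(\Pi A\Pi)=\operatorname{range}(\Pi A^{1/2})$. This space contains $\operatorname{range}(\Pi A)$. Since $\mathcal L$ is bounded below, $\bar b(w)\in\operatorname{range}A$, so all OGD increments lie in $E$. Each increment is the previous one multiplied by $I-\eta\Pi A\Pi$. Therefore
$$\|u_{t+1}-u_t\|\le\eta(1-\eta\alpha)^t\|\bar b(w_0)\|,$$
which proves the first claim. Put $\nu_t=\mu(u_t)$. As $\mu$ is affine, $V(\nu_0,\dots,\nu_{n-1})\le V_\infty:=C\|\bar b(w_0)\|$ for every $n$.

*The energy estimate.* Let $e_t=w_t-u_t$ and $z_t=d_t-\Pi\bar b(u_t)$. Then $e_{t+1}-e_t=\eta z_t$ and $r_{t+1}-r_t=\eta Jz_t$. Since $b_t=\bar b(u_t)-Ae_t$,
$$J^\top\nu_t-Ae_t-z_t=b_t-d_t .$$
By (4), the right side is orthogonal to $d_t$ and to $\ker J$, hence to $z_t$. Taking the inner product with $\eta z_t$ and writing $Q_t=\frac12e_t^\top Ae_t$ gives
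$$\eta\|z_t\|^2=\langle\nu_t,r_{t+1}-r_t\rangle-(Q_{t+1}-Q_t)+\frac{\eta^2}{2}z_t^\top Az_t .$$
Let $R_n=\max_{t\le n}\|r_t\|$. We sum over $t<n$, use $Q_0=0\le Q_n$ and $\eta\beta\le1$, and sum the inner products by parts:
$$\frac\eta2\sum_{t<n}\|z_t\|^2\le V_\infty R_n .$$
By (5), $\|r_{t+1}\|^2\le\|r_t\|^2+\eta^2\Lambda\|z_t\|^2$. Hence $R_n^2\le\|r_0\|^2+2\eta\Lambda V_\infty R_n$. Since $R_n\ge\|r_0\|$, it follows that
$$R_n\le\|r_0\|+2\eta\Lambda V_\infty .$$

*The weights.* We have $Pe_t=J^\top K^{-1}(r_t-r_0)$, which is now bounded as required. By (4),
$$\Pi e_{t+1}=(I-\eta\Pi A\Pi)\Pi e_t-\eta\Pi APe_t .$$
By induction, $\Pi e_t\in E$ and $\|\Pi e_t\|\le(\beta/\alpha)\sup_j\|Pe_j\|$. ∎

### B.2 Proof of Theorem 1

Let $\Phi$ be the feature matrix of task $\tau$. Start OGD at $w$, with the ridge centred at $w$. By the proof of Lemma 1, it converges to the minimiser of the loss on $w+E$, which is
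$$G_\tau(w)=w+\Pi\Phi^\top(\Phi\Pi\Phi^\top+\lambda I)^{-1}\big(y_\tau-f_w(X_\tau)\big).$$
The inverse exists for $\lambda=0$ too, because all the features are linearly independent. The map $G_\tau$ is affine, and $w^\star_\tau=G_\tau(w^\star_{\tau-1})$.

Let $\delta_\tau=\max_{j\le\tau}\|\hat w_j-w^\star_j\|$, so that $\delta_0=0$. Consider an input $x$ stored after task $j<\tau$. OGD does not change its output, so $f^\star_{\tau-1}(x)=f^\star_j(x)$. The stored target is either $f_{\hat w_j}(x)$ or, when $\lambda=0$, the label, which equals $f^\star_j(x)$. In both cases it is within $C\delta_j$ of $f^\star_j(x)$.

Task $\tau$ therefore starts with $\|r_0\|\le C\delta_{\tau-1}$ and $\|\bar b(w_0)\|\le C(1+\delta_{\tau-1})$. Lemma 1 gives
$$\|\hat w_\tau-G_\tau(\hat w_{\tau-1})\|\le C\big(\delta_{\tau-1}+\eta+e^{-c\eta t_\tau}\big).$$
This also holds for an empty memory, where both algorithms are gradient descent. Since $G_\tau$ is Lipschitz, $\delta_\tau$ obeys a bound of the same form, and induction on $\tau$ proves the first claim. The bound on the residuals follows from Lemma 1. ∎

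## Appendix C. Missing proofs of section 5 - No forgetting

### C.1 Proof of Theorem 2

Let $h_t=P_td_t$ and $\epsilon_t=P_tb_t-J_t^\top\nu_t$. By (4), $\langle P_tb_t,h_t\rangle=\|h_t\|^2$, so
$$\langle\nu_t,J_th_t\rangle=\|h_t\|^2-\langle\epsilon_t,h_t\rangle .$$
Expanding the square, and using (5) and $\|J_th_t\|^2\le\Lambda\|h_t\|^2$, we get
$$\begin{aligned}\|r_t+\eta J_th_t-\eta\Lambda\nu_t\|^2&\le\|r_t-\eta\Lambda\nu_t\|^2+\eta^2\Lambda\big(2\langle\epsilon_t,h_t\rangle-\|h_t\|^2\big)\\&\le\|r_t-\eta\Lambda\nu_t\|^2+\eta^2\Lambda\|\epsilon_t\|^2 .\end{aligned}$$

Set $\nu_n=0$ and $X_t=\|r_t-\eta\Lambda\nu_t\|$. Taylor's formula gives $\|r_{t+1}-r_t-\eta J_th_t\|\le\ell\eta^2\|d_t\|^2/2$. Hence
$$X_{t+1}\le\big(X_t^2+\eta^2\Lambda\|\epsilon_t\|^2\big)^{1/2}+\eta\Lambda\|\nu_{t+1}-\nu_t\|+\tfrac12\ell\eta^2\|d_t\|^2 .$$
For $x,y\ge0$ we have $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$. Induction then yields
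$$X_n\le X_0+\eta\Big(\Lambda\sum_{t<n}\|\epsilon_t\|^2\Big)^{1/2}+\sum_{t<n}\Big(\eta\Lambda\|\nu_{t+1}-\nu_t\|+\tfrac12\ell\eta^2\|d_t\|^2\Big).$$
We conclude with $X_n=\|r_n\|$ and $X_0\le\|r_0\|+\eta\Lambda\|\nu_0\|$. ∎

### C.2 Proof of Proposition 1

Let $z_t=w_t/\eta$, so that $z_1=b_0$. Suppose that $z_t$ lies in the closed positive quadrant and $\|z_t\|\ge1$. Then
$$z_{t+1}=\Big(1-\frac{\langle b_t,z_t\rangle}{\|z_t\|^2}\Big)z_t+b_t$$
lies in the quadrant too, and
$$\|z_{t+1}\|^2-\|z_t\|^2=\langle b_t,z_{t+1}-z_t\rangle=1-\frac{\langle b_t,z_t\rangle^2}{\|z_t\|^2}\ \ge 0.\tag{6}$$
So (6) holds for all $t\ge1$. For a uniform $b_t$, the increment in (6) has conditional mean $\frac12$. This proves (b).

For (a), alternate between $e_1$ and $e_2$ in $j$ phases. The first phase ends with $z=e_1$. During a later phase with value $b$, the quantity $\|z_t\|^2-\langle b,z_t\rangle$ is constant by (6). If the phase lasted forever, $\|z_t\|$ would thus increase to a finite limit $R$, and (6) would force $z_t\to Rb$.

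Suppose that the phase starts at a point $z$ with $\langle b,z\rangle\le\frac14$. Then $R^2-R\ge\|z\|^2-\frac14$, so $R\ge\|z\|+\frac12$. We end the phase once the norm has grown by $\frac13$ and the other coordinate is at most $\frac14$. After $j$ phases, $\|z_n\|\ge j/3$, while $V(b)=2+\sqrt2(j-1)\le2j$. ∎

### C.3 Tracking the OGD flow

Choose $\rho>0$ such that $K$ is invertible on the closed $2\rho$-neighbourhood $U$ of $u([0,S])$. On the compact set $U$, the maps $r$, $J$, $\bar b$, $K^{-1}$, $\Pi$, $\mu$ and $J^+=J^\top K^{-1}$ are bounded and Lipschitz. Decreasing $\rho$ does not increase these constants.

Let $n=\lfloor S/\eta\rfloor$. Let $\zeta$ be the first $t\le n$ with $\|w_t-u(\eta t)\|>\rho$, or $n$ if there is none. The steps before $\zeta$ have size $O(\eta)$, so $w_t\in U$ for all $t\le\zeta$. Define the martingale
$$M_t=\eta\sum_{j<\min(t,\zeta)}\Pi_j\big(b_j-\bar b(w_j)\big).$$
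Its increments are $O(\eta)$. By the maximal Azuma inequality in each coordinate,
$$\mathbb P\Big(\max_{t\le n}\|M_t\|>C\sqrt{\eta\log(1/\eta)}\Big)\le\eta.\tag{7}$$

**Lemma 2.** *Under Assumptions 1 and 2, every iteration satisfying (4) obeys*
$$\max_{t\le\zeta}\|w_t-u(\eta t)\|\le C\Big(\eta+\max_{t\le\zeta}\|r_t\|+\max_{t\le n}\|M_t\|\Big).$$
*In particular, $\zeta=n$ if the right side is at most $\rho$.*

**Proof.** Let $\psi_t=J_t^+r_t$, so that $c\|r_t\|\le\|\psi_t\|\le C\|r_t\|$. For $t<\zeta$,
$$\psi_{t+1}-\psi_t=J_t^+(r_{t+1}-r_t)+(J^+_{t+1}-J^+_t)r_{t+1}=\eta P_td_t+O(\eta^2+\eta\|r_t\|).\tag{8}$$
By (4), the increment of $w_t-\psi_t$ is therefore $\eta\Pi_tb_t+O(\eta^2+\eta\|r_t\|)$. The increment of $u(\eta t)$ is $\eta(\Pi\bar b)(u(\eta t))+O(\eta^2)$. Subtracting and summing, we get for $t\le\zeta$
$$\|w_t-u(\eta t)\|\le C\eta\sum_{j<t}\|w_j-u(\eta j)\|+C\Big(\eta+\max_{j\le\zeta}\|r_j\|\Big)+\|M_t\| .$$
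The discrete Grönwall inequality completes the proof. ∎

### C.4 Proof of Theorem 3

Apply Theorem 2 up to any time $t\le\zeta$. The curvature term is at most $C\eta^2n\le C\eta$.

For (i), take $\nu_j=\mu(w_j)$. The noise term vanishes and $V(\nu)\le C+C\eta n\le C$. Hence $\|r_t\|\le C\eta$. Since $M=0$, Lemma 2 gives $\zeta=n$ and the bound on the weights.

For (ii), take $\nu=0$. Then $\|r_t\|\le C\sqrt\eta$ for $t\le\zeta$, and we conclude by Lemma 2 and (7). ∎

## Appendix D. Missing proofs of section 6 - The reference batch

### D.1 Proof of Theorem 4

Let $\mathcal D(w)$ be the right side of (2) at $w$. We work in a compact neighbourhood of $v([0,S])$ on which no $\phi_i$ vanishes. There the $c_i^\pm$ are Lipschitz and $\mathcal D$ is bounded. In particular, $v$ is Lipschitz.

*The mean step.* By (1), $\mathbb E_td_t=\bar b(w_t)-J_t^\top\gamma$, where $\gamma_i$ equals $c_i^+(w_t)$, $-c_i^-(w_t)$ or $0$ according to whether $(r_t)_i$ is positive, negative or zero. Thus $\mathbb E_td_t\in\mathcal D(w_t)$.

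*A one-sided Lipschitz bound.* Take two points $w,w'$ with residuals $r,r'$. Let $g\in\mathcal D(w)$ and $g'\in\mathcal D(w')$ correspond to subgradients $\gamma$ and $\gamma'$. Both $J(w)(w-w')$ and $J(w')(w-w')$ equal $r-r'+O(\|w-w'\|^2)$. Hence
$$\langle g-g',w-w'\rangle\le-\langle\gamma-\gamma',r-r'\rangle+C\|w-w'\|^2 .$$
By convexity in the residual, and because the $c_i^\pm$ are Lipschitz,
$$\langle\gamma-\gamma',r-r'\rangle\ge\big[\Omega(w;r)-\Omega(w;r')\big]-\big[\Omega(w';r)-\Omega(w';r')\big]\ge-C\|w-w'\|\,\|r-r'\| .$$
Therefore
$$\langle g-g',w-w'\rangle\le C\|w-w'\|^2.\tag{9}$$

*The error recursion.* Let $e_t=w_t-v(\eta t)$ and suppose that $\|e_t\|\le\varepsilon$. For $s\in[\eta t,\eta(t+1)]$ we have $w_t-v(s)=e_t+O(\eta)$. By (9), for almost every such $s$,
$$\langle e_t,\mathbb E_td_t-\dot v(s)\rangle\le C\|e_t\|^2+C\eta .$$
Integrating in $s$ and using $\|e_{t+1}-e_t\|\le C\eta$, we obtain
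$$\mathbb E_t\|e_{t+1}\|^2\le(1+C\eta)\|e_t\|^2+C\eta^2 .$$
Stop the process when $\|e_t\|$ first exceeds $\varepsilon$. By Grönwall's inequality, the stopped error has second moment at most $C\eta$ at time $\lfloor S/\eta\rfloor$. Markov's inequality gives the stated bound. Two solutions are limits in probability of the same iterates, so they coincide. ∎

### D.2 Proof of Theorem 5

We keep the notation of App. C.3. By (1) and the independence of $B_t$ and $\xi_t$,
$$K_t^{-1}J_t\,\mathbb E_td_t=\mu(w_t)-\mathbb E_B\Gamma_B(w_t,r_t).\tag{10}$$
The vector $\Gamma_B(w,r)$ depends on $r$ only through the direction of $r_B$. On $U$ it is bounded and Lipschitz in $w$, uniformly in $r$. Hence $\Omega_+$ is continuous in $w$. The function $\langle\theta,\Gamma_B(w,\theta)\rangle$ is continuous where $\theta_B\neq0$ and is $O(\|\theta_B\|)$. Hence $\Omega_-$ is jointly continuous. It is also positively homogeneous in $\theta$.

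**Part (i).** By compactness, after decreasing $\rho$, there is $\delta>0$ such that
$$\langle\mu(w),\theta\rangle-\Omega_-(w;\theta)\le-\delta\|J^+(w)\theta\|\qquad\text{for all }w\in U,\ \theta\in\mathbb R^m .$$
Let $X_t=\|\psi_t\|$ and $t<\zeta$. Taking the inner product of (10) with $r_t$ gives $\langle\psi_t,\mathbb E_td_t\rangle\le-\delta X_t$. We now combine (8) with the inequality
$$\|\psi+h\|\le\|\psi\|+\frac{\langle\psi,h\rangle}{\|\psi\|}+\frac{\|h\|^2}{2\|\psi\|}.$$
Since $P_t\psi_t=\psi_t$, we obtain for $X_t>0$
$$\mathbb E_tX_{t+1}-X_t\le-\eta\delta+C\big(\eta^2/X_t+\eta^2+\eta X_t\big).$$

The residual vanishes on the flow, so $X_t\le C\rho$. We decrease $\rho$ until the last term contributes at most $\eta\delta/4$. There is then a constant $C_1$ such that $|X_{t+1}-X_t|\le C_1\eta$, and such that the drift is at most $-\eta\delta/2$ whenever $X_t\ge C_1\eta$.

Let $a=\min\{1/C_1,\ \delta/(4C_1^2)\}$ and $Y_t=e^{aX_t/\eta}$. If $X_t\ge C_1\eta$, we use $e^x\le1+x+x^2$ for $|x|\le1$. Otherwise $X_{t+1}\le2C_1\eta$. In both cases,
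$$\mathbb E_tY_{t+1}\le(1-a\delta/4)Y_t+e^{2aC_1}\qquad\text{on }\{t<\zeta\}.$$
Since $Y_0=1$, induction gives $\mathbb E[Y_t\mathbf 1_{t\le\zeta}]\le C$ for all $t$. By Markov's inequality and a union bound,
$$\mathbb P\Big(\max_{t\le\zeta}X_t>\tfrac2a\,\eta\log(1/\eta)\Big)\le Cn\eta^2\le C\eta .$$
Lemma 2 and (7) now give $\zeta=n$ and both bounds.

**Part (ii).** By continuity, after decreasing $\rho$, there are $\delta>0$ and an interval $I\subseteq[0,S]$ of positive length such that
$$\langle\mu(w),\theta\rangle-\Omega_+(w;\theta)\ge\delta\qquad\text{whenever }s\in I\text{ and }\|w-u(s)\|\le\rho .$$
Let $Z_t=\langle\theta,K_t^{-1}r_t\rangle$. Expanding as in (8), for $t<\zeta$,
$$Z_{t+1}-Z_t=\eta\langle\theta,K_t^{-1}J_td_t\rangle+O(\eta^2+\eta\|r_t\|).$$
By (10), the first term has conditional mean at least $\eta\delta$ when $\eta t\in I$. Let $M'$ be the martingale obtained by summing these first terms minus their conditional means, stopped at $\zeta$. It also satisfies (7).

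Fix $\varepsilon>0$ and let $\eta\le\varepsilon$. Suppose that $\|r_t\|$, $\|M_t\|$ and $|M'_t|$ are at most $\varepsilon$ for all $t\le n$. If $\varepsilon$ is small, Lemma 2 gives $\zeta=n$. Summing the increments of $Z_t$ over $t<n$ with $\eta t\in I$, and using $|Z_t|\le C\varepsilon$, we get
$$\delta|I|/2\le C\varepsilon .$$
This is false once $\varepsilon$ is a small enough constant. Both martingales stay below this $\varepsilon$ with probability at least $1-2\eta$. On that event, $\max_{t\le n}\|r_t\|>\varepsilon$. ∎

### D.3 Proofs of the corollaries

**Corollary 1.** The set $\partial\Omega(w;0)$ is the box $\prod_i[-c_i^-,c_i^+]$. The OGD flow satisfies $r(u)=0$ and $\dot u=\bar b-J^\top\mu$. Under (3) it therefore solves (2), and Theorem 4 gives convergence and retention.

For $k=1$, the vector $\Gamma_{\{i\}}$ takes the values $mc_i^+e_i$, $-mc_i^-e_i$ and $0$. Hence $\Omega_-=\Omega_+=\Omega$. If (3) fails at index $i$, Theorem 5(ii) applies with $\theta=e_i$ or $\theta=-e_i$. ∎

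**Corollary 2.** (a) At a point of the flow where $\mu\neq0$, take $\theta=K\mu$. Then $\langle\mu,\theta\rangle=\|P\bar b\|^2$. Let $P_B$ be the projection on the span of $\{\phi_i:i\in B\}$. For $a=J^\top r_B\ne0$ we have $\langle\theta,r_B\rangle=\langle\bar b,a\rangle$, so
$$\langle\theta,\Gamma_B(w,r)\rangle=\frac{\langle\bar b,a\rangle_+^2}{\|a\|^2}\le\|P_B\bar b\|^2\le\|P\bar b\|^2 .$$
By linear independence, the last inequality is strict whenever $B$ omits an index with $\mu_i\ne0$. This has positive probability because $k<m$. So $\Omega_+(w;\theta)<\langle\mu,\theta\rangle$, and Theorem 5(ii) applies.

(b) The added noise changes neither $u$ nor $\mu$, and it preserves Assumption 1. Along the flow, the new step satisfies $\mathbb E\langle b,a\rangle_+\ge(c\sigma-C)\|a\|$ for every $a$, with $c$ and $C$ independent of $\sigma$. For large $\sigma$ it follows that
$$\Omega_-(w;\theta)\ge\frac{c\sigma-C}{\|J\|}\,\mathbb E\|\theta_B\|\ge\frac{c\sigma-C}{\|J\|}\,\frac km\|\theta\| .$$
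This exceeds $\langle\mu,\theta\rangle$ for all $\theta\ne0$ once $\sigma$ is large enough. ∎

**Corollary 3.** The vector $\Gamma_B(w,r)$ is a nonnegative multiple of $r_B$. Therefore
$$c_{\min}\mathbb E\|\theta_B\|\le\Omega_-(w;\theta)\le\Omega_+(w;\theta)\le c_{\max}\mathbb E\|\theta_B\| .$$
By Theorem 5, it suffices to show that for $\mu\ne0$,
$$\frac{D_q(\mu)}{\sqrt2}\le\max_{\theta\ne0}\frac{\langle\mu,\theta\rangle}{\mathbb E\|\theta_B\|}\le D_q(\mu).$$

For the lower bound, $\theta=\pm e_i$ gives the ratio $|\mu_i|/q$. The choice $\theta=\mu$ gives at least $\|\mu\|/\sqrt q$, because $\mathbb E\|\mu_B\|\le\sqrt q\|\mu\|$. The largest of these ratios is at least $D_q(\mu)/\sqrt2$.

For the upper bound, note that $\mathbb P(j\in B\mid i\in B)\le q$ for $j\ne i$. Thus
$$\mathbb E\big[\|\mu_B\|^2\,\big|\,i\in B\big]\le\mu_i^2+q\|\mu\|^2\le q^2D_q(\mu)^2 .$$
By the Cauchy–Schwarz inequality and then Jensen's inequality,
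$$\mathbb E\|\theta_B\|\ge\sum_{i:\,\mu_i\ne0}q\,|\mu_i\theta_i|\;\mathbb E\big[\|\mu_B\|^{-1}\,\big|\,i\in B\big]\ge\frac{\langle\mu,\theta\rangle}{D_q(\mu)} .$$
∎
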